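\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\mn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Adaptive measurements remove the dose threshold\\ in Poisson and Bernoulli phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider phase retrieval from Poisson or Bernoulli counts when the measurement vectors may depend on the counts seen so far. For independent Gaussian vectors, there is a radiation dose below which no estimator is correlated with the object. We show that adaptivity removes this threshold. At any small dose of $\gamma$ particles per unknown, a spectral method preceded by $\mathcal{O}(\log(1/\gamma))$ rounds of one-bit measurements attains the squared correlation $\gamma^{(1/2+o(1))\log_3(1/\gamma)}$ in all large dimensions $n$. As a consequence, every object with $o(n)$ nonzero coefficients can be accurately recovered in polynomial time from $o(n)$ particles, without knowing the sparsifying basis during the acquisition. Conversely, in the presence of an arbitrarily weak background, we prove that the correlation attainable by any adaptive scheme vanishes faster than every power of $\gamma$.
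\end{abstract}

\noindent\textbf{Keywords:} phase retrieval, low-dose imaging, adaptive measurements, spectral method, weak recovery

\section{Introduction}

A protein or a virus survives only a limited exposure to X-rays or electrons \cite{glaeser}. An image of it must therefore be computed from few detected particles, and from intensities alone. The basic question is how much can be learned about the specimen at a given dose.

We model the specimen by a vector
\[
x\in\mathcal{X}_n:=\{x\in\R^n:\ n/2\le\|x\|_2^2\le 2n\}.
\]
A measurement vector $a_i\in\R^n$ produces the intensity
\[
\lambda_i=\langle a_i,x\rangle^2+\eta\|a_i\|_2^2,\qquad i\in[m],
\]
where $\eta\in[0,1]$ is the relative strength of an incoherent background, cf.\ \cite{llf}. A counting detector returns
\begin{equation}\label{P}
y_i\sim\textit{Poisson}(\lambda_i),\tag{P}
\end{equation}
while an event-driven detector with dead time \cite{jannis} returns
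\begin{equation}\label{B}
y_i\sim\textit{Bernoulli}\bigl(1-e^{-\lambda_i}\bigr).\tag{B}
\end{equation}
Optical elements behind the specimen can redistribute particles, but cannot create them. The vectors belonging to one exposure of length $\tau$ thus satisfy $\sum a_ia_i^\T\preceq\tau I_n$. Accordingly, an experiment has \emph{dose} $\gamma$ if
\begin{equation}\label{dose}
\sum_{i=1}^m a_ia_i^\T\preceq\gamma I_n .
\end{equation}
It then spends $\mathcal{O}(\gamma)$ particles per unknown, including those that it discards. In particular, it cannot concentrate the dose on a small part of the specimen.

For $\eta=0$ and independent Gaussian vectors, these are the models of Dirksen, Krahmer, R\"omer and Salanevich \cite{dkrs}, who proved recovery guarantees for the spectral method at any dose $\alpha$ per measurement. Their setting corresponds to $\gamma\approx m\alpha/n$. Huang, Li and Needell \cite{hln} later identified the optimal relative squared error for Poisson data and random vectors as $\min\{1,n/(m\alpha)\}$, up to constants. None of these guarantees is informative for small $\gamma$, and for Gaussian vectors this cannot be helped. Mondelli and Montanari \cite{mm} showed that there is a threshold below which every estimator is asymptotically orthogonal to $x$. For complex Poisson data, the best spectral method starts to work at $1+\alpha$ particles per unknown \cite{lal}.

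In this paper, we ask whether such a threshold is inherent in phaseless counting, or whether it disappears once the instrument may react to the detected particles. Let $F_n(\gamma)$ be the best squared correlation with $x$ that an adaptive scheme of dose $\gamma$ can guarantee, and write
\[
L:=\log(1/\gamma).
\]
We prove that, as $\gamma\to0$,
\begin{equation}\label{main}
\exp\Bigl(-\frac{(1+o(1))L^2}{2\log 3}\Bigr)\le\liminf_{n\to\infty}F_n(\gamma)\le\limsup_{n\to\infty}F_n(\gamma)\le\exp(-cL\log L).
\end{equation}
The lower bound holds for all $\eta\in[0,1]$ and shows that there is no threshold. The upper bound holds for every fixed $\eta\in(0,1]$. It shows that the loss of the phase still costs more than any power of the dose, since holography with a known reference wave attains a correlation of order $\gamma$. For $\eta>0$, we also show that no non-adaptive design attains more than $\mathcal{O}(e^{-\eta/(11\gamma)})$.

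The measurement scheme is described in Section~\ref{sec:form}. Section~\ref{sec:rec} contains its recovery guarantees, including accurate recovery of sparse objects at vanishing dose. The upper bounds are proved in Section~\ref{sec:lim}.

\section{Problem formulation}\label{sec:form}

A \emph{scheme of dose $\gamma$} chooses finitely many vectors $a_1,\dots,a_m$, some of which may be zero. Each $a_i$ is a function of $y_1,\dots,y_{i-1}$ and of a random seed, and \eqref{dose} holds for all outcomes. Given the past, $y_i$ follows \eqref{P} or \eqref{B}. At the end, the scheme returns a unit vector $\hat x$. We set
\[
\rho(\hat x,x):=\frac{\langle\hat x,x\rangle^2}{\|x\|_2^2},\qquad
F_n(\gamma):=\sup_{\text{schemes}}\ \inf_{x\in\mathcal{X}_n}\E\,\rho(\hat x,x).
\]
We write $F_n^{\mathrm{na}}(\gamma)$ for the supremum over non-adaptive schemes, whose vectors depend on the seed only. Allowing arbitrary vectors idealizes a fully programmable optical system.

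Our starting point is the identity $\E[\langle a,x\rangle^2aa^\T]=2xx^\T+\|x\|_2^2I_n$ for $a\sim\mathcal{N}(0,I_n)$, which underlies the spectral method \cite{njs,cls,dkrs}. It says that a random direction in which a particle was detected is, on average, three times as bright as a typical one. At low dose, the leading eigenvector of $\sum_i y_ia_ia_i^\T$ is useless. However, the matrix has low rank, and its \emph{range} is three times as bright as the whole space. We measure again inside this range, and repeat until the remaining subspace is so bright that the dose $\gamma$ is high for it.

More precisely, let $K$ be a large absolute integer constant. Let $J$ be the smallest integer with $3^J\ge4K/\gamma$, and put $\tau=\gamma/(2J)$ and $V_0=\R^n$. The \emph{sieve} consists of two steps.
\begin{enumerate}
\item For $j=0,\dots,J-1$, draw a uniformly random orthonormal basis $(u_i)$ of $V_j$, measure with the vectors $\sqrt\tau u_i$, and set $V_{j+1}=\operatorname{span}\{u_i:\ y_i=1\}$.
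\item With $d=\dim V_J$, draw $Kd$ independent standard Gaussian vectors $g_i$ in $V_J$ and measure with the vectors $g_i/\sqrt{3^Jd}$. Return a uniformly random unit vector from the leading eigenspace, in $V_J$, of
\[
Y=\frac1{Kd}\sum_{i=1}^{Kd}y_ig_ig_i^\T .
\]
\end{enumerate}
If $d=0$ or $\|\sum_i g_ig_i^\T\|>2Kd$, the measurements of the second step are skipped and a uniformly random unit vector is returned. In the Poisson model, we replace $y_i$ by $\min\{y_i,1\}$. The dose is at most $J\tau+2K/3^J\le\gamma$, and the running time is polynomial in $n$ and $J$.

Discarding dim directions round by round recalls distilled sensing \cite{hcn}, which locates the support of a sparse vector in a fixed basis. Here the object has no structure, and the bright directions are created by the detections and the repeated rotations. The loss of a fixed power of a small parameter in each round also resembles Kuperberg's sieve \cite{kup}. For linear measurements, adaptivity is known to give little \cite{acd}. For particle counting, it has been used to improve the accuracy when many particles are available \cite{chlls,ta}, whereas we have far fewer particles than unknowns.

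\section{Recovery guarantees}\label{sec:rec}

Throughout, $c,C,\gamma_0$ denote positive absolute constants, and $\|\cdot\|$ is the operator norm. The \emph{brightness} of a subspace $V$ is $\|P_Vx\|_2^2/\dim V$, where $P_V$ is the orthogonal projection onto $V$. We first describe one round of the sieve.

\begin{lemma}\label{l:round}
Let $V$ have dimension $d$ and brightness $b>0$, let $\theta=\tau(b+\eta)$ and $\varepsilon>0$, and assume $\theta+\varepsilon\le c$. With probability at least $1-C/(d\theta\varepsilon^2)$, one round turns $V$ into a subspace with dimension and brightness
\[
d'=d\theta\,e^{\mathcal{O}(\theta+\varepsilon)},\qquad
b'=b\,\frac{3b+\eta}{b+\eta}\,e^{\mathcal{O}(\theta+\varepsilon)}.
\]
\end{lemma}

\begin{proof}
We can write $\langle u_i,x\rangle^2=bh_i^2/\sigma$, with $h\sim\mathcal{N}(0,I_d)$ and $\sigma=\|h\|_2^2/d$. With independent standard exponential variables $\zeta_i$, we realize the counts as $y_i=\mathds{1}\{\zeta_i\le\tau(bh_i^2/\sigma+\eta)\}$. Then
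\[
d'=\sum_i y_i,\qquad d'b'=\frac b\sigma\sum_i y_ih_i^2 .
\]
With probability at least $1-2/(d\varepsilon^2)$ we have $|\sigma-1|\le\varepsilon$. In this case $y_i^-\le y_i\le y_i^+$, where
\[
y_i^\pm=\mathds{1}\{\zeta_i\le(1\pm2\varepsilon)\tau(bh_i^2+\eta)\}.
\]
The triples $(h_i,y_i^-,y_i^+)$ are i.i.d. From $z-z^2/2\le1-e^{-z}\le z$ and $\E h_i^4=3$, we get
\[
\E y_i^\pm=\theta\,e^{\mathcal{O}(\theta+\varepsilon)},\qquad
\E y_i^\pm h_i^2=\tau(3b+\eta)\,e^{\mathcal{O}(\theta+\varepsilon)},\qquad
\E y_i^\pm h_i^4\le C\theta .
\]
By Chebyshev's inequality, the four sums $\sum_i y_i^\pm$ and $\sum_i y_i^\pm h_i^2$ are within a factor $1\pm\varepsilon$ of their means with probability at least $1-C/(d\theta\varepsilon^2)$.
\end{proof}

The second step is the Bernoulli spectral method of \cite{dkrs}, run at an intensity of order one per measurement, where their sampling bound is smallest.

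\begin{lemma}\label{l:spectral}
For every $c_1>0$, the following holds if $K$ is large enough in terms of $c_1$. If $V_J$ has dimension $d\ge1$ and brightness in $[c_13^J,4\cdot3^J]$, then, with probability at least $1-4e^{-d}$,
\[
\langle\hat x,x\rangle^2\ge\tfrac12\|P_{V_J}x\|_2^2 .
\]
\end{lemma}

\begin{proof}
We work in $V_J$ and let $v=P_{V_J}x/\|P_{V_J}x\|_2$. The intensities are $g_i^\T Qg_i$, where $Q=\alpha vv^\T+\varepsilon I$ with $\alpha\in[c_1,4]$ and $0\le\varepsilon\le1/d$. A Gaussian integral gives
\[
\E Y=I-\det(I+2Q)^{-1/2}(I+2Q)^{-1}.
\]
This is a multiple of $I$ plus $\mu vv^\T$, where
\[
\mu=\frac{2\alpha\det(I+2Q)^{-1/2}}{(1+2\varepsilon)(1+2\varepsilon+2\alpha)}\ge c\,c_1,
\]
because $\det(I+2Q)\le11e^2$.

By \cite[Remark 5.40]{ver}, the empirical second moment matrix of $Kd$ i.i.d.\ vectors in $\R^d$ with sub-Gaussian norm $\mathcal{O}(1)$ is within $C/\sqrt K$ of its mean in operator norm, with probability at least $1-2e^{-d}$. We apply this to the $g_i$ and to the $y_ig_i$. For large $K$, the measurements are then not skipped, and $\hat x^\T Y\hat x\ge v^\T Yv$ implies
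\[
\mu\bigl(1-\langle\hat x,v\rangle^2\bigr)\le2\|Y-\E Y\|\le\mu/2 .\qedhere
\]
\end{proof}

Iterating the first lemma and applying the second gives the lower bound in \eqref{main}.

\begin{theorem}\label{thm:sieve}
There are absolute constants $C_0,\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$ and
\[
f(\gamma):=\exp\Bigl(-\frac{L^2}{2\log3}-C_0L\log L\Bigr).
\]
In both models \eqref{P} and \eqref{B}, for every $\eta\in[0,1]$ and $x\in\mathcal{X}_n$, the sieve has dose $\gamma$, uses $\mathcal{O}(L)$ rounds, and satisfies
\[
\mathbb{P}\bigl(\rho(\hat x,x)\ge f(\gamma)\bigr)\ge1-\frac1{nf(\gamma)} .
\]
In particular, $\liminf_{n\to\infty}F_n(\gamma)>0$ for every $\gamma>0$.
\end{theorem}

\begin{proof}
Fix $K$ according to Lemma~\ref{l:spectral} with $c_1=e^{-14}/4$. Let $d_j$ and $b_j$ be the dimension and brightness of $V_j$, and let $\theta_j=\tau(b_j+\eta)$. We apply Lemma~\ref{l:round} in each round with $\varepsilon=J^{-2}$. We claim that, as long as its conclusion has held in all earlier rounds,
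\begin{equation}\label{bright}
\max\bigl\{\tfrac14(7/5)^j,\ c_13^j\bigr\}\le b_j\le4\cdot3^j .
\end{equation}

This is true for $b_0\in[1/2,2]$. Assume that it holds for all $i<j$. Then $\theta_i\le5\tau3^i$, and $3^J\le12K/\gamma$ gives
\[
\sum_{i<j}(\theta_i+\varepsilon)\le(15K+1)/J .
\]
For small $\gamma_0$, Lemma~\ref{l:round} is therefore applicable, and the product of its error factors lies in $[1/2,2]$. Since $b_i\ge1/4$ and $\eta\le1$,
\[
\max\bigl\{7/5,\ 3e^{-1/b_i}\bigr\}\le\frac{3b_i+\eta}{b_i+\eta}\le3 .
\]
Together with $\sum_{i<j}1/b_i\le4\sum_{i\ge0}(5/7)^i=14$, this proves \eqref{bright}.

It follows that $d_{j+1}\ge d_j\theta_j/2\ge d_j\,c_13^{j-J}/J$. Hence all the numbers $d_j\theta_j$ with $j<J$, as well as $d_J$, are at least $n\phi$, where
\[
\phi:=(c_1/J)^J\,3^{-J(J+1)/2}.
\]
The probability that one of the applications of Lemmas~\ref{l:round} and~\ref{l:spectral} fails is thus at most $CJ^5/(n\phi)$. If none fails, then $\rho(\hat x,x)\ge b_Jd_J/(4n)\ge\phi/16$. Since $J=L/\log3+\mathcal{O}(1)$, we have $\log(1/\phi)=L^2/(2\log3)+\mathcal{O}(L\log L)$. Choosing $C_0$ large completes the proof.
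\end{proof}

The correlation $f(\gamma)$ is small, but the error of $\hat x$ is isotropic. For a structured object it can therefore be removed afterwards. We write $\operatorname{dist}(u,v)=\min\{\|u-v\|_2,\|u+v\|_2\}$.

\begin{corollary}\label{cor:sparse}
In the setting of Theorem~\ref{thm:sieve}, let $x$ have at most $\kappa\le n/2$ nonzero coefficients in some fixed orthonormal basis. Let $\tilde x$ be obtained by keeping the $\kappa$ coefficients of $\hat x$ of largest modulus in this basis and normalizing. Then
\[
\E\operatorname{dist}\Bigl(\tilde x,\frac{x}{\|x\|_2}\Bigr)^2\le C\,\frac{\kappa\log(n/\kappa)}{nf(\gamma)} .
\]
If $n/\kappa$ is large enough and $\gamma=\exp(-\sqrt{\log(n/\kappa)})$, the right-hand side is at most $\sqrt{\kappa/n}$.
\end{corollary}

\begin{proof}
The law of $\hat x$ is invariant under orthogonal maps that fix $x$. Hence $\hat x=\sqrt\rho\,\bar x+\sqrt{1-\rho}\,w$, where $\bar x=\pm x/\|x\|_2$ and $w$ is uniform on the unit sphere of $x^\perp$. Let $W$ be the sum of the $2\kappa$ largest squared coefficients $w_i^2$. The vector $\tilde x$ maximizes the inner product with $\hat x$ among $\kappa$-sparse unit vectors. So $h=\tilde x-\bar x$ satisfies
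\[
0\le\langle h,\hat x\rangle\le-\tfrac12\sqrt\rho\,\|h\|_2^2+\|h\|_2\sqrt W ,
\]
that is, $\rho\|h\|_2^2\le4W$. Since $\E e^{cnw_i^2}\le2$, Jensen's inequality gives
\[
\exp\Bigl(\frac{cn\,\E W}{2\kappa}\Bigr)\le\frac1{2\kappa}\sum_{i=1}^n\E e^{cnw_i^2}\le\frac n\kappa .
\]
By Theorem~\ref{thm:sieve}, $\E\|h\|_2^2\le4\E W/f(\gamma)+4/(nf(\gamma))$, which proves the first claim. The second follows from $1/(2\log3)<1/2$.
\end{proof}

\section{Limits of recovery}\label{sec:lim}

In this section $\eta>0$. We draw $x\sim\mathcal{N}(0,I_n)$ and bound
\[
\Phi:=\E\langle\hat x,x\rangle^2 .
\]
As $\mathbb{P}(x\in\mathcal{X}_n)\ge c$, we have $F_n(\gamma)\le C\sup\Phi/n$, and likewise for non-adaptive schemes. By conditioning on the seed, we may assume that the scheme is deterministic.

We may also replace each $a_i$ by $q$ copies of $a_i/\sqrt q$, observed in the model \eqref{B}. The number of ones among them reproduces the original Poisson count unless some copy receives two or more particles. The probability that this ever happens is at most $\E\sum_i\lambda_i^2/q\le\gamma^2\E(\|x\|_2^2+n)^2/q$, which tends to zero as $q\to\infty$. It thus suffices to treat deterministic Bernoulli schemes with
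\[
\tau_i:=\|a_i\|_2^2\le\delta ,
\]
and to let $\delta\to0$ at the end. The constants in terms $\mathcal{O}(\delta)$ may depend on $n,\gamma,\eta$, but not on $m$ or the scheme.

Write $a_i=\sqrt{\tau_i}u_i$ with $\|u_i\|_2=1$, and put $A_i=a_ia_i^\T$ and $\xi_i=\langle u_i,x\rangle$. Then $\lambda_i=\tau_i(\xi_i^2+\eta)$ and $\sum_i\tau_i\le\gamma n$. Define
\[
s_i:=\frac{y_i}{1-e^{-\lambda_i}}-1,\qquad Z_i:=2s_iA_i ,
\]
with $s_i=0$ if $a_i=0$. If $\E_{i-1}$ denotes the expectation given $x,y_1,\dots,y_{i-1}$, then for $a_i\ne0$
\begin{equation}\label{score}
\E_{i-1}s_i=0,\qquad\E_{i-1}|s_i|\le2,\qquad\E_{i-1}s_i^2\le\frac1{\lambda_i},\qquad|s_i|\le1+\frac{y_i}{\lambda_i}.
\end{equation}
Martingales refer to this filtration, so $x$ is known at time $0$. For a square integrable matrix martingale $Y_t$ with $n$ rows, Jensen's inequality and \eqref{dose} give
\begin{equation}\label{bessel}
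\E\sum_i\|a_i^\T Y_{i-1}\|_2^2\le\E\sum_i\|a_i^\T Y_m\|_2^2\le\gamma\,\E\|Y_m\|_F^2 .
\end{equation}

The plan is to construct an approximate Stein kernel (see \cite{lnp}) for the posterior distribution of $x$. Repeated integration by parts expresses it as a sum over walks, as in the random walk representation of spin systems \cite{bfs}. A \emph{word} in $[t]$ is a sequence $w=(i_1,\dots,i_l)$ of distinct indices from $[t]$. We write $Z_w=Z_{i_1}\cdots Z_{i_l}$, with $Z_\emptyset=I_n$.

\begin{lemma}\label{l:stein}
Fix $k\ge1$. For the words $w$ in $[t]$ of length less than $k$, let $c_w\in[0,2^k]$ be functions of $y_{\le t}=(y_1,\dots,y_t)$, and put
\[
\Gamma_t=\sum_wc_wZ_w,\qquad
r_t=x-\sum_wc_wZ_w\Bigl(I_n-\sum_{i\in[t]\setminus w}Z_i\Bigr)x .
\]
Let $u$ be a unit vector depending on $y_{\le t}$, let $\xi=\langle u,x\rangle$, and let $\varphi$ be Lipschitz with $|\varphi(z)|\le|z|$. Then
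\begin{equation}\label{stein}
\E[\xi\varphi(\xi)\mid y_{\le t}]\le\E\bigl[\varphi'(\xi)\,u^\T\Gamma_tu+\varphi(\xi)\langle u,r_t\rangle+\delta\mathcal{E}\bigm|y_{\le t}\bigr].
\end{equation}
Here $\mathcal{E}\ge0$ does not depend on $t$ or $u$, and $\E\mathcal{E}$ is bounded in terms of $n,\gamma,k$. In particular,
\begin{equation}\label{phi}
\Phi\le2\,\E\|\Gamma_m\|+\E\|r_m\|_2^2+2\delta\,\E\mathcal{E} .
\end{equation}
\end{lemma}

\begin{proof}
Given $y_{\le t}$, the vectors $a_1,\dots,a_t$ are fixed, and $x$ has density proportional to $\ell(x)e^{-\|x\|_2^2/2}$. Here $\ell=\prod_{i\le t}\pi_{y_i}(\lambda_i)$, with $\pi_0(\lambda)=e^{-\lambda}$ and $\pi_1=1-\pi_0$. We have $\pi_{y_i}'=s_i\pi_{y_i}$, $\pi_{y_i}''=-\pi_{y_i}'$ and $\nabla\lambda_i=2A_ix$. With $s_w=\prod_{i\in w}s_i$, this gives
\[
\nabla(\ell s_w)=\ell s_w\Bigl(\sum_{i\in[t]\setminus w}Z_i-2\sum_{i\in w}A_i\Bigr)x .
\]
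The matrix $Z_w$ is $s_w$ times a constant matrix. Gaussian integration by parts therefore shows that
\[
\varphi(\xi)\,u^\T Z_w\Bigl(I_n-\sum_{i\in[t]\setminus w}Z_i+2\sum_{i\in w}A_i\Bigr)x-\varphi'(\xi)\,u^\T Z_wu
\]
has conditional mean zero. Multiplying by $c_w$ and summing proves \eqref{stein} with
\[
\mathcal{E}=2^{k+1}k\,\|x\|_2^2\sum_w\|Z_w\| ,
\]
where the sum runs over all words in $[m]$ of length less than $k$. By \eqref{score}, $\E_{i-1}\|Z_i\|\le4\tau_i$. Removing the largest index repeatedly, we find $\E[\sum_{|w|=l}\|Z_w\|\mid x]\le l!\,(4\gamma n)^l$, which bounds $\E\mathcal{E}$.

For \eqref{phi}, take $t=m$, $u=\hat x$ and $\varphi(z)=z$, and use $2\xi\langle u,r_m\rangle\le\xi^2+\|r_m\|_2^2$.
\end{proof}

An adaptive scheme can pile up many detections in one direction, which makes products of the $Z_i$ large. The next lemma sets such measurements aside. Its proof is a barrier argument in the spirit of \cite{bss,cmp}. For the next two lemmas, we fix an integer $p\ge2$, put
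\[
H=\gamma^{-1/3},\qquad B=2^p,\qquad k=(p+1)B,\qquad\Lambda=(18kp/\eta)^B,
\]
and assume that
\begin{equation}\label{small}
\Lambda^4\le H .
\end{equation}
Since $B\ge4$, the number $\Lambda$ exceeds $B^4$, $16k^2/\eta$ and $24p$.

\begin{lemma}\label{l:filter}
The indices can be labeled good or bad, the label of $i$ being determined by $y_{\le i-1}$, so that
\[
\Bigl\|\sum_{i\text{ good}}y_iu_iu_i^\T\Bigr\|\le8p
\qquad\text{and}\qquad
\beta:=\E\sum_{i\text{ bad}}\tau_i\le\Bigl(\frac6H\Bigr)^pn+\frac{4T}{H^2},
\]
where $T:=\E\sum_i\tau_i\xi_i^2\,\mathds{1}\{\xi_i^2>H\}$.
\end{lemma}

\begin{proof}
A \emph{filter} keeps a matrix $M$, initially $I_n$. When the index $i$ is offered to it, it accepts $i$ if $u_i^\T M^{-1}u_i\le2$ and rejects $i$ otherwise. If it accepts and $y_i=1$, it subtracts $u_iu_i^\T/4$ from $M$. In every case, it then adds $H^2A_i$ to $M$.

A subtraction keeps $M$ positive definite and at most halves its determinant. By \eqref{dose}, the additions sum to at most $H^{-1}I_n$. Hence
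\[
M\preceq(1+H^{-1})I_n\qquad\text{and}\qquad\sum_{i\text{ accepted}}y_iu_iu_i^\T\preceq8I_n .
\]
By concavity of $\log\det$, each addition increases $\log\det M$ by at least $(1-H^{-1})H^2\tau_i$. If $i$ is rejected, the increase is at least $\log(1+2H^2\tau_i)\ge\frac32H^2\tau_i$, because $H^2\tau_i\le H^2\gamma\le1/4$.

Let $D$ and $D'$ be the sums of $\tau_i$ over the offered and the rejected indices, and let $\nu$ be the number of offered indices with $y_i=1$. At the end,
\[
(1-H^{-1})H^2(D-D')+\tfrac32H^2D'-\nu\le\log\det M\le\operatorname{tr}(M-I_n)\le H^2D ,
\]
so that $D'\le2D/H+2\nu/H^2$. If $y_{\le i-1}$ determines whether $i$ is offered, then $\E\nu\le\E\sum_{i\text{ offered}}\lambda_i\le2H\,\E D+T$. Therefore
\[
\E D'\le\frac6H\,\E D+\frac{2T}{H^2}.
\]

We use $p$ filters in series. Every index is offered to the first, and an index rejected by one filter is offered to the next. It is bad if all $p$ filters reject it. Iterating the last inequality, starting from $D\le n$, proves the claim.
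\end{proof}

We now choose the coefficients $c_w$. Inequality \eqref{bessel} gains a factor $\gamma$ only at the latest index of a word. This index cuts the word in two, and the argument can be repeated on the longer part. Words of length $2^p$ thus gain $p$ such factors. The vector $x$ at the end of the word needs separate care, since the scheme may already have learned something about it. This is the purpose of the iteration in the following proof.

\begin{lemma}\label{l:kernel}
The coefficients in Lemma~\ref{l:stein} can be chosen, for all $0\le t\le m$, so that $\Gamma_t=\bar G_t+\bar\Delta_t$, the processes $\bar\Delta_t$ and $r_t$ are martingales, and
\[
\|\bar G_t\|\le\sqrt H,\qquad\E\|\bar\Delta_m\|_F^2\le H^{-p}n,\qquad\E\|r_m\|_2^2\le H^{-p}n+H\beta .
\]
\end{lemma}

\begin{proof}
We first turn sums over words into ordinary matrix products by color coding \cite{ayz,hs}. Let $\chi(1),\dots,\chi(m)$ be uniform on $[k]$, independent of each other and of everything else, and known at time $0$. Let $e_0,\dots,e_k$ be the standard basis of $\R^{k+1}$, with sum $\mathbf{1}$. Set
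\[
\hat Z_i=Z_i\otimes k\,e_{\chi(i)-1}e_{\chi(i)}^\T,\qquad z=x\otimes\mathbf{1},\qquad
\langle Y\rangle=\E_\chi\bigl[(I_n\otimes e_0^\T)\,Y\,(I_n\otimes\mathbf{1})\bigr].
\]
A product of the $\hat Z_i$ vanishes unless the colors increase by one at each step. In particular, it vanishes if an index is repeated. For a word $w$ of length $l\le k$, the colors are $1,\dots,l$ with probability $k^{-l}$, so $\langle\hat Z_w\rangle=Z_w$.

Let $X_i=\hat Z_i\mathds{1}\{i\text{ good}\}$ and $X_i'=\hat Z_i-X_i$, and define
\[
S_t=\sum_{i\le t}X_i,\qquad S_t'=\sum_{i\le t}X_i',\qquad G_t=\sum_{l=0}^{B-1}S_t^l .
\]
The matrix $S_t$ is a block shift, and $|s_i|A_i\preceq A_i+y_iu_iu_i^\T/\eta$ by \eqref{score}. Lemma~\ref{l:filter} thus gives $\|S_t\|\le2k(\gamma+8p/\eta)\le18kp/\eta$. Hence
\[
\|G_t\|\le\Lambda\qquad\text{and}\qquad\|S_t^l\|\le\Lambda\quad\text{for }l\le B .
\]
For a process $Y$, let $(\mathcal{I}Y)_t=\sum_{i\le t}G_{i-1}X_iY_{i-1}$. We define
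\[
\Gamma^{(0)}=G,\qquad\Gamma^{(j+1)}=I+\mathcal{I}\Gamma^{(j)},\qquad
\Delta^{(j)}=\Gamma^{(j)}-G,\qquad R^{(j)}=I-\Gamma^{(j)}(I-S-S').
\]

Write $dY_t=Y_t-Y_{t-1}$. Since products containing $\hat Z_t$ twice vanish, these processes obey the product rule $d(UY)_t=dU_t\,Y_{t-1}+U_{t-1}\,dY_t$. For the same reason, each increment at time $t$ is $s_t$ times a matrix known at time $t-1$, so all of them are martingales. The product rule gives
\begin{align}
d(S^l)_t&=\sum_{a+b=l-1}S_{t-1}^aX_tS_{t-1}^b,\label{dS}\\
d\Delta^{(1)}_t&=\sum_{\substack{a,b<B\\a+b\ge B-1}}S_{t-1}^aX_tS_{t-1}^b,\qquad\quad
\Delta^{(j+1)}=\Delta^{(1)}+\mathcal{I}\Delta^{(j)}.\label{dDelta}
\end{align}
Moreover, $R^{(0)}=S^B+GS'$, $R^{(j)}_0=0$, and
\begin{align}
dR^{(j+1)}_t&=-G_{t-1}X_t\bigl(I-R^{(j)}_{t-1}\bigr)+\Gamma^{(j+1)}_{t-1}\hat Z_t\notag\\
&=G_{t-1}X_tR^{(j)}_{t-1}+G_{t-1}X_t'+\Delta^{(j+1)}_{t-1}\hat Z_t .\label{dR}
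\end{align}

To estimate these processes, put $\mn Y=(\E\|Y_m\|_F^2)^{1/2}$, and use the same norm for sums over $i\le m$. Let $Y$ be a martingale and let $U$ be adapted with $\|U_t\|\le\Lambda$. We use the orthogonality of martingale increments, the bound $\tau_i\E_{i-1}s_i^2\le1/\eta$, and \eqref{bessel} for each block row of $Y$. This yields
\begin{equation}\label{gain}
\mn{\textstyle\sum_iU_{i-1}X_iY_{i-1}}\le2k\Lambda\sqrt{\gamma/\eta}\;\mn Y\le\frac{\mn Y}{HB^2},
\end{equation}
where the last step uses \eqref{small}. The same bound holds with the factors in reverse order. Next,
\[
\hat Z_iz=2k\,s_i\langle a_i,x\rangle\,a_i\otimes e_{\chi(i)-1}
\qquad\text{and}\qquad\langle a_i,x\rangle^2\,\E_{i-1}s_i^2\le1 .
\]
The size of $\langle a_i,x\rangle$ therefore plays no role when $\hat Z_i$ acts directly on $z$, and we obtain in the same way
\begin{equation}\label{leg}
\mn{\textstyle\sum_iY_{i-1}\hat Z_iz}\le2k\sqrt\gamma\,\mn Y\le\tfrac12\mn Y,\qquad
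\mn{\textstyle\sum_iU_{i-1}X_i'z}\le2k\Lambda\sqrt\beta .
\end{equation}

We claim that
\begin{equation}\label{powers}
\mn{S^l}\le H^{-j}\sqrt{\Lambda^3n}\qquad\text{whenever }2^j-1\le l\le B .
\end{equation}
For $j=0$, this follows from $\|S_m^l\|_F^2\le\Lambda^2(k+1)n$. If $l\ge2^{j+1}-1$, each of the at most $B$ terms in \eqref{dS} has $\max\{a,b\}\ge2^j-1$. Applying \eqref{gain} with the higher power as $Y$ and the lower power as $U$ proves the claim for $j+1$.

Likewise, each of the at most $B^2$ terms of $d\Delta^{(1)}$ has $\max\{a,b\}\ge2^{p-1}$, so $\mn{\Delta^{(1)}}\le H^{-p}\sqrt{\Lambda^3n}$. By \eqref{gain}, $\mathcal{I}$ multiplies the norm of a martingale by at most $1/H$. Hence \eqref{dDelta} gives
\[
\mn{\Delta^{(j)}}\le2H^{-p}\sqrt{\Lambda^3n}\qquad\text{for all }j .
\]
From \eqref{dR}, \eqref{gain} and \eqref{leg}, we now get
\[
\mn{R^{(0)}z}\le\Lambda^{3/2}\bigl(\sqrt n+\sqrt\beta\bigr),\qquad
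\mn{R^{(j+1)}z}\le H^{-1}\mn{R^{(j)}z}+\Lambda^{3/2}\bigl(H^{-p}\sqrt n+\sqrt\beta\bigr),
\]
and therefore $\mn{R^{(p)}z}^2\le18\Lambda^3(H^{-2p}n+\beta)$.

Finally, expand $\Gamma^{(p)}=\sum_{j<p}\mathcal{I}^jI+\mathcal{I}^pG$ at time $t$ as $\sum_wc_w\hat Z_w$. All words have length less than $(p+1)B=k$, and the coefficients depend only on the labels. Each occurrence of a word is determined by the positions of the explicit factors $X_i$ in the definition of $\mathcal{I}$, so $0\le c_w\le2^k$. For these coefficients,
\[
\Gamma_t=\langle G_t\rangle+\langle\Delta^{(p)}_t\rangle,\qquad
r_t=\E_\chi\bigl[(I_n\otimes e_0^\T)R^{(p)}_tz\bigr].
\]
We set $\bar G_t=\langle G_t\rangle$ and $\bar\Delta_t=\langle\Delta^{(p)}_t\rangle$. Averaging over the colors preserves the martingale property. The three bounds follow from Jensen's inequality, $\|\mathbf{1}\|_2^2=k+1$ and \eqref{small}.
\end{proof}

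With these lemmas, we can bound the correlation of an arbitrary scheme.

\begin{theorem}\label{thm:limit}
There are absolute constants $c,C,\gamma_0>0$ such that the following holds in both models \eqref{P} and \eqref{B}, for all $n$. If $\gamma\le\gamma_0$ and $e^{-\sqrt L}\le\eta\le1$, then
\[
F_n(\gamma)\le\exp(-cL\log L)+\frac{C\gamma^{-1/6}}{n}.
\]
For all $\gamma>0$ and $\eta\in(0,1]$,
\[
F_n^{\mathrm{na}}(\gamma)\le C\exp\Bigl(-\frac{\eta}{11\gamma}\Bigr)+\frac C{\sqrt n}.
\]
\end{theorem}

\begin{proof}
We begin with adaptive schemes. Let $p=\lfloor\frac13\log_2L\rfloor$. For small $\gamma_0$, we have $p\ge2$ and
\[
12\log\Lambda\le12L^{1/3}\bigl(\sqrt L+C\log L\bigr)\le L ,
\]
which is \eqref{small}. Lemmas~\ref{l:filter} and~\ref{l:kernel} bound $r_m$ in terms of $T$. We close the argument by bounding $T$ in terms of $r_m$.

Let $\omega(\xi)=\min\{1,(\xi^2/H)^p\}$ and $\varphi(\xi)=\xi\omega(\xi)$, so that $0\le\varphi'\le3p\,\omega$. Put $\omega_i=\omega(\xi_i)$ and $\bar T=\E\sum_i\tau_i\xi_i^2\omega_i$. Then $T\le\bar T\le\gamma n$. We apply \eqref{stein} with $t=i-1$ and $u=u_i$, multiply by $\tau_i$, sum over $i$, and take expectations. This gives
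\begin{align*}
\bar T&\le\E\sum_i\tau_i\omega_i\Bigl(3p\sqrt H+3p\,\|u_i^\T\bar\Delta_{i-1}\|_2+|\xi_i|\,|\langle u_i,r_{i-1}\rangle|\Bigr)+\mathcal{O}(\delta)\\
&\le6p\sqrt H\;\E\sum_i\tau_i\omega_i+3p\gamma\,\E\|\bar\Delta_m\|_F^2+\tfrac12\bar T+\tfrac12\gamma\,\E\|r_m\|_2^2+\mathcal{O}(\delta),
\end{align*}
where we used $a\le1+a^2$, $2ab\le a^2+b^2$ and \eqref{bessel}. Distinguishing whether $\xi_i^2$ exceeds $H^{3/4}$, we see that
\[
\omega_i\le H^{-3/4}\xi_i^2\omega_i+H^{-p/4}.
\]
Since $H^{1/4}\ge\Lambda\ge24p$, the first term above is at most $\bar T/4+6p\sqrt H\,H^{-p/4}\gamma n$. As $\gamma=H^{-3}$, we conclude that
\[
T\le H^{-p/4}n+2\gamma\,\E\|r_m\|_2^2+\mathcal{O}(\delta).
\]
We insert this into Lemmas~\ref{l:filter} and~\ref{l:kernel} and use $H(6/H)^p\le H^{1-3p/4}\le H^{-p/4}$. This yields
\[
\E\|r_m\|_2^2\le H^{-p}n+H\Bigl(\frac6H\Bigr)^pn+\frac{4T}H\le3H^{-p/4}n+\tfrac12\E\|r_m\|_2^2+\mathcal{O}(\delta).
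\]
The left-hand side is finite, so it is at most $6H^{-p/4}n+\mathcal{O}(\delta)$. By \eqref{phi} and $2\|\bar\Delta_m\|\le1+\|\bar\Delta_m\|_F^2$,
\[
\Phi\le3\sqrt H+7H^{-p/4}n+\mathcal{O}(\delta)=3\gamma^{-1/6}+7\gamma^{p/12}n+\mathcal{O}(\delta).
\]
Letting $\delta\to0$ proves the first claim.

For a non-adaptive scheme, let $k=\lfloor\eta/(4e\gamma)\rfloor$. We may assume $k\ge1$, since the claim is trivial otherwise. We take $c_w=1$ in Lemma~\ref{l:stein}. With $W_l=\sum_{|w|=l}Z_w$, we then have $\Gamma_m=\sum_{l<k}W_l$ and $r_m=W_kx$. Given $x$, the $s_i$ are independent and centered, so words with different sets of indices are uncorrelated. We apply the Cauchy--Schwarz inequality to the $l!$ orderings of each set, and then use \eqref{dose} $l$ times. For $l\le k$ and any vector $v=v(x)$, this gives
\[
\E\bigl[\|W_lv\|_2^2\bigm|x\bigr]
\le l!\sum_{i_1,\dots,i_l}\ \prod_{j=1}^l\frac{4\tau_{i_j}}\eta\;\bigl\|u_{i_1}u_{i_1}^\T\cdots u_{i_l}u_{i_l}^\T v\bigr\|_2^2
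\le l!\Bigl(\frac{4\gamma}\eta\Bigr)^l\|v\|_2^2\le e^{-l}\|v\|_2^2 .
\]
Taking $v=x$ shows $\E\|r_m\|_2^2\le e^{-k}n$. Summing over a basis shows $\E\|\Gamma_m\|_F\le3\sqrt n$. The second claim now follows from \eqref{phi}, as $4e<11$.
\end{proof}

\begin{remark}
Fix $\eta\in(0,1]$ and let $n\to\infty$. By Theorems~\ref{thm:sieve} and~\ref{thm:limit}, the dose $\gamma$ that is needed to reach a small squared correlation $\rho$ satisfies
\[
\exp\Bigl(-\frac{C\log(1/\rho)}{\log\log(1/\rho)}\Bigr)\le\gamma\le\exp\Bigl(-(1-o(1))\sqrt{2\log3\cdot\log(1/\rho)}\Bigr).
\]
Every non-adaptive scheme needs $\gamma\ge c\eta/\log(1/\rho)$.

In contrast, suppose that a known reference wave of amplitude $R$ is added before detection, so that pixel $j$ has intensity $(\sqrt\gamma x_j+R)^2+\eta\gamma$. As $R\to\infty$, the rescaled Poisson count $(y_j-R^2)/(2R\sqrt\gamma)$ converges in law to $\mathcal{N}(x_j,1/(4\gamma))$. A dose of order $\rho$ is then enough.
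\end{remark}

Two questions remain open. First, the exponents $L^2$ and $L\log L$ in \eqref{main} do not match. We expect $L^2$ to be the true order, because the sieve pays a factor of at least $\gamma^{1+o(1)}$ for each of about $L$ triplings of the brightness, whereas our crude bound $\Lambda$ lets us follow only about $\log L$ such steps. Second, the proof of Theorem~\ref{thm:limit} uses the background to control the variance of $s_i$ when $a_i$ is nearly orthogonal to $x$, and it does not cover $\eta=0$. Theorem~\ref{thm:sieve} and Corollary~\ref{cor:sparse} have no such restriction.

\end{document}
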